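# A SELF-CONCORDANT ε-ACTIVE BARRIER FUNCTION FOR LINEAR AND CONVEX QUADRATIC INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $m\ge n$ linear or convex quadratic inequalities define a nonempty open set in $\mathbb R^n$ that contains no line. We construct a self-concordant barrier for this set, with parameter $O(n\log^4m)$, from which an inequality drops out exactly once its normalized slack exceeds a threshold. The thresholds are drawn at random, independently of the data. With probability at least $1-m^{-n}$, *every* point of the set has only $O(n\log^3m)$ active inequalities. For polytopes, both bounds are optimal up to logarithmic factors.

We apply the barrier to normalized minimax problems with convex quadratic components, assuming that a small auxiliary convex program is solved exactly at each step. With probability at least $0.9$, the resulting Newton method reaches accuracy $\delta$ in $O(\sqrt n\log^2m\,\log(2/\delta))$ iterations and differentiates only $O(n\log^2m\,\log(2/\delta))$ components in the entire run. The other components are accessed only through their values.

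## KEY WORDS

Barrier function methods, self-concordance, active set methods, constraint reduction, minimax algorithms, semi-infinite optimization.

## 1. INTRODUCTION

Discretized semi-infinite problems have far more constraints, $m$, than variables, $n$. A barrier method pays for a large $m$ twice: in the number of Newton steps, and in the number of constraint derivatives needed for each step.

The first cost is well understood. A self-concordant barrier with parameter $\nu$ gains a digit of accuracy in $O(\sqrt\nu)$ steps, and the universal barrier has $\nu=O(n)$ [Nes.1]. For polytopes, Lee and Sidford [Lee.1] gave an efficiently computable barrier with $\nu=O(n\log^5m)$. Both barriers involve every facet at every point.

Higgins and Polak [Hig.1] addressed the second cost. For the problem $\min_x\max_{\omega\in[0,1]}\phi(x,\omega)$, they replaced the barrier of [Pol.1] by

$$\int_{[0,1]}\frac{d\omega}{\tau_\varepsilon(\alpha-\phi(x,\omega))},\tag{1.1}$$

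where $\tau_\varepsilon$ is constant on $[\varepsilon,\infty)$. A component whose slack exceeds $\varepsilon$ then contributes nothing to the derivatives of the barrier, so its gradient can be skipped without error. For general smooth $\phi$ they proved that accumulation points are stationary, and they observed large savings. They did not bound the number of steps or of active components.

This paper asks whether one barrier can remove both costs. A flattened kernel threatens self-concordance, because many constraints may become active together. Moreover, nearly all $m$ constraints may have the same slack, and then no common $\varepsilon$ separates a few of them from the rest.

For linear and convex quadratic inequalities, we show that the answer is yes. We measure slacks in an ellipsoidal norm that is determined together with the barrier, and we give each inequality its own random $\varepsilon$. Our main result, Theorem 2.2, gives a barrier with parameter $O(n\log^4m)$. With high probability it coincides, near every point, with the barrier that the same formula assigns to a subsystem of $O(n\log^3m)$ inequalities. No nondegeneracy, conditioning or bit length enters these bounds. Theorem 2.3 gives the consequence for minimax problems stated in the abstract.

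The closest construction is that of [Lee.1], which builds on the volumetric barrier [Vai.1]. With affine constraints, equal thresholds and an untruncated exponential kernel, our formula (2.5) becomes the determinant program for Lewis weights [Coh.1] and gives their barrier, up to normalization. The volumetric barrier was extended to convex quadratic constraints in [Ans.1].

Earlier methods reduce the number of constraints in other ways. Build-up and constraint-reduced methods [Her.1, Tit.1, Lai.1] change the barrier or the Newton system along with the working set. We know of no bound of order $\sqrt n$ on their iteration counts. The cutting plane method of [Vai.1] keeps $O(n)$ constraints, but its iteration bound is of order $n$. Whether more cuts per iteration can reduce that count is asked in [Bli.1]. Sparsification and sampling [Bat.1, Pil.1, Ape.1] approximate the derivatives of a dense barrier at a given point. The method of [Liu.1] takes about $\sqrt n$ passes, but reads all constraint gradients in each. Our working set gives the exact derivatives of one fixed barrier.

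Three further ideas are borrowed. Geometric random variables are used to break near-ties in [Lin.1]. Our uniform bound follows the pattern of the ε-net theorem [Hau.1]. Our count along the central path is a leave-one-out argument of the kind used in [Cla.1].

Section 2 presents the barrier and the algorithm, and Section 3 contains the proofs. Section 4 gives lower bounds, including one showing that no fixed choice of thresholds can serve for all data.

## 2. THE ALGORITHM

We first construct the barrier for a general system of inequalities, and then use it in a minimax algorithm. We write $\underline m\triangleq\{1,\dots,m\}$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

**Assumption 2.1:** We have $m\ge n\ge2$. Each $f^i:\mathbb R^n\to\mathbb R$, $i\in\underline m$, is a nonconstant convex polynomial of degree at most two, with Hessian $B_i$. The set

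$$\Omega\triangleq\{z\in\mathbb R^n\mid f^i(z)<0\text{ for all }i\in\underline m\}\tag{2.1}$$

is nonempty and contains no line. ■

Let $s_i\triangleq-f^i$. The Hessian of $-\log s_i$ is

$$H_i(z)\triangleq\frac{\nabla f^i(z)\nabla f^i(z)^T}{s_i(z)^2}+\frac{B_i}{s_i(z)}.\tag{2.2}$$

Its null space consists of the directions along which $f^i$ is constant, and so does not depend on $z$. Call $S\subset\underline m$ *spanning* if $\sum_{i\in S}H_i(z)\succ0$. By Assumption 2.1, $\underline m$ is spanning.

Set $L\triangleq\lceil\log_2m\rceil$, $q\triangleq4L^2$ and $\beta\triangleq16^{-L}$. Our kernel is

$$g(y)\triangleq\frac\beta qE(qy),\qquad E(u)\triangleq\begin{cases}e^u-1-u-u^2/2-u^3/6&\text{if }u>0,\\0&\text{if }u\le0.\end{cases}\tag{2.3}$$

It is of class $C^3$ and vanishes on $(-\infty,0]$. We have $0\le E'\le E''\le E'''\le C(E'+1)$ and $E'(4L)\ge\frac34e^{4L}>32^L$. Consequently,

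$$0\le qg'\le g''\le Cq(g'+\beta),\quad 0\le g'''\le Cq(g''+q\beta),\quad mq\beta\le1,\quad g'(1/L)>n.\tag{2.4}$$

For a symmetric matrix $M\succ0$, let $y_i(z,M)\triangleq\log\operatorname{tr}(MH_i(z))$. Given thresholds $\theta\in[0,1]^m$ and a spanning set $S$, define

$$\begin{aligned}\Psi_S(z,M)&\triangleq-\log\det M+\sum_{i\in S}g\big(y_i(z,M)-\theta_i\big),\\ F_S(z)&\triangleq\min_{M\succ0}\Psi_S(z,M),\qquad p_S(z)\triangleq\kappa L^4F_S(z),\end{aligned}\tag{2.5}$$

where $\kappa$ is a sufficiently large absolute constant. Let $M_S(z)$ denote the minimizer. Note that $p_S$ is computed from $L$, the inequalities in $S$ and their thresholds, and from nothing else.

We omit the subscript when $S=\underline m$. Our barrier is $p$. We also write $y_i(z)\triangleq y_i(z,M(z))$, $\tau_i(z)\triangleq g'(y_i(z)-\theta_i)$, and

$$A_j(z)\triangleq\{i\in\underline m\mid y_i(z)\ge\theta_i-j/L\},\qquad j=0,1,2,\dots\tag{2.6}$$

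We call $A_0(z)$ the *active set*. An affine inequality is active exactly when

$$s_i(z)\le\varepsilon_i\,|M(z)^{1/2}\nabla f^i|,\qquad\varepsilon_i\triangleq e^{-\theta_i/2}.$$

This is an affinely invariant form of the ε-active rule in (1.1).

**Lemma 2.1:** Suppose that Assumption 2.1 holds, and let $z\in\Omega$.

(i) For spanning $S$, the minimizer $M_S(z)$ exists and is unique. The function $M_S$ is of class $C^2$, and $F_S$ is of class $C^3$.

(ii) The following relations hold, as do their analogues for any spanning subsystem:

$$M(z)^{-1}=\sum_i\tau_i(z)e^{-y_i(z)}H_i(z),\qquad\sum_i\tau_i(z)=n,\qquad y_i(z)<\theta_i+\frac1L.\tag{2.7}$$

(iii) If $A_0(z)\subset S$, then $S$ is spanning, and $M_S=M$ and $p_S=p$ near $z$. Conversely, if $S$ is spanning and $y_i(z,M_S(z))<\theta_i$ for every $i\notin S$, then $A_0(z)\subset S$.

**Proof:** Since $g''\ge g'$, the function $\sigma\mapsto g(\log\sigma-\theta_i)$ is convex. It is also nonnegative and grows at least linearly. Hence, for spanning $S$, the function $\Psi_S(z,\cdot)$ has compact level sets and a positive definite Hessian. The implicit function theorem shows that $M_S$ is $C^2$. Therefore $\nabla F_S(z)=\nabla_z\Psi_S(z,M_S(z))$ is $C^2$, which proves (i).

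The first relation in (2.7) is the stationarity condition. Multiplying it by $M(z)$ and taking traces gives the second. The third follows from $\tau_i\le n<g'(1/L)$.

Finally, stationarity characterizes the minimizer, and a term with $y_i<\theta_i$ contributes neither to $\Psi$ nor to the stationarity condition. These strict inequalities persist near $z$, which proves (iii). ■

For a $C^3$ function $p$ with positive definite Hessian, write $\|h\|_z^2\triangleq D^2p(z)[h,h]$. Recall that $p$ is a *$\nu$-self-concordant barrier* for $\Omega$ if it tends to infinity at the boundary of $\Omega$ and

$$|D^3p(z)[h,h,h]|\le2\|h\|_z^3,\qquad|Dp(z)[h]|\le\sqrt\nu\,\|h\|_z.$$

We choose the thresholds as $\theta_i\triangleq\ell_i/L$, where the *labels* $\ell_i\in\{0,\dots,L\}$ are independent and

$$\Pr(\ell_i\le j)=2^{j-L},\qquad j=0,\dots,L.\tag{2.8}$$

**Theorem 2.2:** Suppose that Assumption 2.1 holds.

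(i) For every $\theta\in[0,1]^m$, the function $p$ is a $\nu$-self-concordant barrier for $\Omega$, with $\nu=CnL^4$. Moreover,

$$|Dy_i(z)[h]|\le\|h\|_z/L\qquad\text{for all }i,\ z,\ h.\tag{2.9}$$

(ii) If the thresholds are chosen by (2.8), then with probability at least $1-m^{-n}$,

$$|A_0(z)|\le|A_3(z)|\le CnL^3\qquad\text{for all }z\in\Omega.\quad■$$

We now turn to the problem

$$\mathbf{MMP}:\quad\min_{x\in\mathbb R^{n-1}}\psi(x),\qquad\psi(x)\triangleq\max_{i\in\underline m}\phi^i(x).$$

**Assumption 2.2:** We have $m\ge n\ge30$, and each $\phi^i$ is a convex polynomial of degree at most two. For $i<m$, the numbers $|\phi^i(0)|$, $|\nabla\phi^i(0)|$ and $\operatorname{tr}\nabla^2\phi^i$ are at most $1$. The last component is $\phi^m(x)=\frac12|x|^2-3$. ■

Given bounds on the data and on the norm of a minimizer, this is a normalization. Rescale so that a minimizer lies in the unit ball and the three bounds hold. Add dummy variables or repeated components if necessary, and append $\phi^m$. The optimal value is unchanged, since on the unit ball $\phi^m<-2\le\phi^i$ for $i<m$.

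Let $z\triangleq(x,\alpha)$ and $f^i(z)\triangleq\phi^i(x)-\alpha$. Then Assumption 2.1 holds, and MMP amounts to minimizing $\alpha=e_n^Tz$ over the closure of $\Omega$.

Activity can be tested without derivatives, because for quadratic $f^i$,

$$\zeta^TH_i(z)\zeta=\frac{(f^i(z+\zeta)-f^i(z-\zeta))^2}{4s_i(z)^2}+\frac{f^i(z+\zeta)+f^i(z-\zeta)-2f^i(z)}{s_i(z)}.\tag{2.10}$$

**Algorithm 2.1.**

*Data:* $\delta\in(0,1)$. Let $t_k\triangleq\frac{\kappa L^4(n+1)}{24}\big(1+\frac1{8\sqrt\nu}\big)^k$, let $T\ge1$ be the first index with $t_T\ge2\nu/\delta$, and let $N\triangleq\lceil CL^2\log(mT)\rceil$.

*Step 0:* Draw the labels (2.8). Set $z_0=(0,21)$, $S_0=\{m\}$ and $k=0$.

*Step 1:* Obtain the derivatives of those components in $S_k$ that have not been differentiated before. Compute $M_k\triangleq M_{S_k}(z_k)$.

*Step 2:* Draw $N$ independent Gaussian vectors $\zeta$ with mean zero and covariance $M_k$. For each $i$, let $\hat y_i$ be the logarithm of the average of $\zeta^TH_i(z_k)\zeta$, computed from (2.10). Set $S_{k+1}=\{i\mid\hat y_i\ge\theta_i-2/L\}$.

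*Step 3:* Set $z_{k+1}=z_k-\nabla^2p_{S_k}(z_k)^{-1}\big(t_{k+1}e_n+\nabla p_{S_k}(z_k)\big)$.

*Step 4:* Increase $k$ by one. If $k=T$, return $z_T=(x_T,\alpha_T)$. Otherwise go to Step 1. ■

**Theorem 2.3:** Suppose that Assumption 2.2 holds, and let $\Lambda\triangleq\log(2/\delta)$. Algorithm 2.1 takes $T\le C\sqrt n\,L^2\Lambda$ iterations, each of which evaluates the components at $2N+1$ points. With probability at least $0.9$, all steps are well defined and:

(i) every step is the exact Newton step for the full barrier $p$, and $\psi(x_T)\le\min\psi+\delta$;

(ii) $|S_k|\le CnL^3$ for every $k$;

(iii) at most $CnL^2\Lambda$ components are differentiated in the entire run. ■

Three remarks are in order.

(i) A component is differentiated only once, since its value, gradient and Hessian determine it. For affine components, the whole run therefore uses $O(nL^2\Lambda)$ individual gradients.

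(ii) Like the method of [Hig.1], Algorithm 2.1 is conceptual. We assume that the smooth convex problem (2.5) is solved exactly on the working set, where its size is polynomial in $n$ and $L$. We do not analyze rounding errors.

(iii) Suppose that the components other than $\phi^m$ form a family $\phi(\cdot,\omega)$, $\omega\in[0,1]^d$, whose members are as in Assumption 2.2. Suppose also that $\phi(x,\cdot)$ is $K$-Lipschitz in the maximum norm for $|x|\le4$, with $K\ge1$. Discretize with mesh $\delta/K$. Because of $\phi^m$, a $\delta$-minimizer of the discretized problem satisfies $|x|\le4$, so it is a $2\delta$-minimizer of the semi-infinite problem. Here $L=O(\log n+d\log(2K/\delta))$. The iteration and derivative counts are thus polynomial in $d$, although the cost of evaluating the whole grid is not.

## 3. PROOF OF SELF-CONCORDANCE, SPARSITY AND CONVERGENCE

We begin with a convexity property of a single inequality.

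**Lemma 3.1:** Let $z\in\Omega$ and $h,v\in\mathbb R^n$, with $v^TH_i(z)v>0$. Put $r^2\triangleq h^TH_i(z)h$ and $\chi(u)\triangleq\log\big(v^TH_i(z+uh)v\big)$. Then

$$\chi''(0)\ge r^2,\qquad|\chi^{(j)}(0)|\le Cr^j\quad(j=1,2,3).$$

**Proof:** With all functions evaluated at $z$, let

$$a=\frac{h^T\nabla f^i}{s_i},\quad b=\frac{h^TB_ih}{s_i},\quad Z=\frac{v^T\nabla f^i}{s_i},\quad G=\frac{v^TB_ih}{s_i},\quad Y=\frac{v^TB_iv}{s_i}.$$

Then $r^2=a^2+b$ and $G^2\le bY$. Scale $v$ so that $Z^2+Y=1$. We have $\chi=\log P-2\log R$, where

$$R(u)=1-au-\tfrac12bu^2,$$
$$P(u)=(Z+uG)^2+YR(u)=1+(2ZG-aY)u+(G^2-\tfrac12bY)u^2.$$

In both polynomials the coefficient of $u^j$ is at most $Cr^j$ in modulus. This gives the upper bounds. Next,

$$\chi''(0)=2G^2-bY-(2ZG-aY)^2+2a^2+2b.$$

Writing $2=(1+Y)+Z^2$ and using the Cauchy–Schwarz inequality, we get

$$\begin{aligned}(2ZG-aY)^2&\le\Big((1+Y)|Z||G|+Z^2\sqrt Y\,\sqrt b\,|Z|+Y|a|\Big)^2\\&\le\Big(\tfrac12(1+Y)^2Z^2+Z^4Y+Y^2\Big)\big(2G^2+bZ^2+a^2\big).\end{aligned}$$

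The first factor equals $1-Z^6/2$. Hence $\chi''(0)\ge a^2+2b-b(Y+Z^2)=r^2$. ■

Now fix $z\in\Omega$. A linear change of variables alters $F$ only by a constant, so we may assume that $M(z)=I$. Given $h\in\mathbb R^n$ and a symmetric matrix $X$, consider the curve

$$u\mapsto(z+uh,\ e^{uX}).\tag{3.1}$$

Let $y_i',y_i'',y_i'''$ be the derivatives of $y_i(\cdot,\cdot)$ along this curve at $u=0$. Let $g_i''$ and $g_i'''$ be the derivatives of $g$ at $y_i(z)-\theta_i$. Define

$$r_i^2\triangleq h^TH_ih,\qquad\rho_i^2\triangleq r_i^2+\frac{\operatorname{tr}(X^2H_i)}{\operatorname{tr}H_i},\qquad\rho^2\triangleq|h|^2+\operatorname{tr}X^2.$$

By (2.7), $\operatorname{tr}H_i=e^{y_i}\le e^2$ and $\sum_i\tau_ie^{-y_i}H_i=I$. Also, $e^{y_i}\ge1$ whenever $\tau_i>0$. Therefore

$$\rho_i\le C\rho\quad\text{for all }i,\qquad\rho^2\le\sum_i\tau_i\rho_i^2.\tag{3.2}$$

**Lemma 3.2:** For every $i\in\underline m$,

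$$|y_i'|\le C\rho_i,\quad0\le y_i''\le C\rho_i^2,\quad|y_i'''|\le C\rho\rho_i^2,\quad y_i''+(y_i')^2\ge c\rho_i^2.\tag{3.3}$$

**Proof:** Let $v_k$ be orthonormal eigenvectors of $X$, with eigenvalues $\mu_k$. Along (3.1),

$$\sigma(u)\triangleq\operatorname{tr}\big(e^{uX}H_i(z+uh)\big)=\sum_k\exp\big(u\mu_k+\chi_k(u)\big),$$

where $\chi_k$ is the function of Lemma 3.1 for $v=v_k$. Eigenvectors in the null space of $H_i$ contribute zero for all $u$ and are omitted.

Let $\langle\cdot\rangle$ denote the average over $k$ with weights $v_k^TH_iv_k/\operatorname{tr}H_i$, and let $d_k\triangleq\mu_k+\chi_k'(0)$. At $u=0$,

$$\frac{\sigma'}\sigma=\langle d\rangle,\qquad\frac{\sigma''}\sigma=\langle d^2+\chi''\rangle,\qquad\frac{\sigma'''}\sigma=\langle d^3+3d\chi''+\chi'''\rangle.$$

Since $\rho_i^2=r_i^2+\langle\mu^2\rangle$, Lemma 3.1 and (3.2) give $\langle d^2\rangle\le C\rho_i^2$ and $|d_k|\le C\rho$. The upper bounds in (3.3) follow by differentiating $\log\sigma$.

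For the lower bounds, $y_i''=\langle d^2\rangle-\langle d\rangle^2+\langle\chi''\rangle\ge0$. Finally, $y_i''+(y_i')^2\ge\langle d^2\rangle+r_i^2$, while $\langle\mu^2\rangle\le2\langle d^2\rangle+Cr_i^2$. ■

**Proof of Theorem 2.2 (i):** The term $-\log\det M$ is linear along (3.1). Thus the second and third derivatives of $\Psi$ along that curve are

$$Q=\sum_i\big[g_i''(y_i')^2+\tau_iy_i''\big],\qquad W=\sum_i\big[g_i'''(y_i')^3+3g_i''y_i'y_i''+\tau_iy_i'''\big].$$

Since $g_i''\ge2\tau_i$, (3.2) and (3.3) give

$$Q\ge\tfrac12\sum_ig_i''(y_i')^2+c\sum_i\tau_i\rho_i^2\ge c\rho^2.\tag{3.4}$$

Using (2.4) as well, we obtain

$$|W|\le Cq\rho\Big[\sum_ig_i''(y_i')^2+\sum_i\tau_i\rho_i^2+mq\beta\rho^2\Big]\le Cq\,Q^{3/2}.\tag{3.5}$$

Now choose $X=DM(z)[h]$. Then $e^{uX}-M(z+uh)=O(u^2)$. Since $M(z+uh)$ is a stationary point of $\Psi(z+uh,\cdot)$,

$$\Psi(z+uh,e^{uX})=F(z+uh)+O(u^4).$$

Both functions of $u$ are $C^3$, so their first three derivatives agree at zero. For this $X$, therefore,

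$$D^2F(z)[h,h]=Q,\qquad D^3F(z)[h,h,h]=W,\qquad|Dy_i(z)[h]|=|y_i'|\le C\sqrt Q.\tag{3.6}$$

In particular, $\nabla^2F\succ0$. Furthermore, $DF(z)[h]=D_z\Psi(z,I)[h]$. Applying (3.3) with $X=0$, and then (2.7) and (3.4), gives

$$|DF(z)[h]|\le C\sum_i\tau_ir_i\le C\Big(n\sum_i\tau_ir_i^2\Big)^{1/2}\le C\big(n\,D^2F(z)[h,h]\big)^{1/2}.\tag{3.7}$$

Recall that $p=\kappa L^4F$ and $q=4L^2$. For $\kappa$ large enough, (3.5)–(3.7) give both self-concordance inequalities, with $\nu=CnL^4$, and also (2.9).

It remains to check the boundary behavior. By (2.7), $H_i(z)\preceq e^2M(z)^{-1}$ for every $i$. Since $g\ge0$,

$$F(z)\ge\log\det\Big(\frac1{e^2m}\sum_iH_i(z)\Big).$$

Let $z$ tend to a boundary point $\bar z$. The slacks stay bounded and $\underline m$ is spanning, so the smallest eigenvalue of $\sum_iH_i(z)$ stays away from zero. Some $f^i$ vanishes at $\bar z$, and $\nabla f^i(\bar z)\ne0$ because $f^i$ is convex and takes negative values. Hence the largest eigenvalue tends to infinity, and so does $F(z)$. ■

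The proof of part (ii) uses two published facts.

**Fact A** ([Car.1], extending [Bat.1]): Let $K_1,\dots,K_m$ be positive semidefinite $n\times n$ matrices with sum $K$, and let $\eta\in(0,1)$. There is a vector $v\ge0$ with at most $Cn/\eta^2$ nonzero entries such that $K\preceq\sum_iv_iK_i\preceq(1+\eta)K$.

**Fact B** ([War.1, Pol.2]): A family of $r$ real polynomials of degree at most $\Delta\ge1$ in $d$ variables realizes at most $(Cr\Delta)^d$ sign vectors in $\{-1,0,1\}^r$.

The idea is as follows. By (2.7), no $y_i(z)$ exceeds its threshold by $1/L$. For a vector $y$ fixed in advance, this is very unlikely if many entries are close to their thresholds. Facts A and B show that, after rounding, only $\exp(CnL^3)$ vectors need to be considered.

**Proof of Theorem 2.2 (ii):** Let $k\le\min\{m,CnL^2\}$ be the support size guaranteed by Fact A for $\eta=1/(2L)$. Consider any $z\in\Omega$, any $J\subset\underline m$ with $|J|=k$, and any $v\in[0,\infty)^J$ for which $\tilde H\triangleq\sum_{l\in J}v_lH_l(z)\succ0$. Define the *pattern* $j\in\{0,\dots,L\}^m$ of this triple by

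$$j_i\triangleq\big|\{a\in\{1,\dots,L\}\mid\operatorname{tr}(\tilde H^{-1}H_i(z))\ge e^{a/L}\}\big|.\tag{3.8}$$

The set $\mathcal P$ of all patterns does not depend on the labels.

*There are few patterns.* Fix $J$, and put $D\triangleq\prod_{l\in J}s_l^2$, $K\triangleq D\tilde H$ and $N_i\triangleq s_i^2H_i$. These are polynomials in $(z,v)$, of degrees at most $4k$, $4k$ and $2$. The inequality in (3.8) is equivalent to

$$D\operatorname{tr}\big(\operatorname{adj}(K)N_i\big)-e^{a/L}s_i^2\det K\ge0.$$

Thus the pattern is determined by the signs of $mL$ polynomials in $n+k$ variables, of degree at most $4kn+4\le8m^2$. By Fact B,

$$|\mathcal P|\le m^k(Cm^3L)^{n+k}\le\exp(CnL^3).\tag{3.9}$$

*Every point has a pattern that controls its active set.* Fix any labels and any $z\in\Omega$. Apply Fact A to the first sum in (2.7). This gives a triple with $M(z)^{-1}\preceq\tilde H\preceq e^{1/L}M(z)^{-1}$, and hence

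$$y_i(z)-1/L\le\log\operatorname{tr}(\tilde H^{-1}H_i(z))\le y_i(z).$$

We have $Ly_i(z)<\ell_i+1$ for all $i$, and $Ly_i(z)\ge\ell_i-3$ for $i\in A_3(z)$. The pattern of this triple therefore satisfies

$$j_i\le\ell_i\ \text{ for all }i,\qquad\ell_i\le j_i+4\ \text{ for all }i\in A_3(z).\tag{3.10}$$

*A fixed pattern rarely permits a large active set.* Fix $j\in\mathcal P$, and let $I\triangleq\{i\mid j_i\ge1,\ \ell_i\le j_i+4\}$. Conditionally on $I$, the labels remain independent. By (2.8), each $i\in I$ has $\ell_i<j_i$ with conditional probability at least $1/32$. Hence, for every integer $R\ge1$,

$$\Pr\big(|I|\ge R\text{ and }j_i\le\ell_i\text{ for all }i\big)\le(31/32)^R.$$

By (3.10), an index of $A_3(z)$ outside $I$ has $\ell_i\le4$. The probability that at least $R$ labels are at most $4$ is bounded by $(m2^{4-L})^R/R!\le16^R/R!$. Altogether,

$$\Pr\big(|A_3(z)|\ge2R\text{ for some }z\in\Omega\big)\le|\mathcal P|(31/32)^R+16^R/R!.$$

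By (3.9), this is at most $e^{-nL^3}\le m^{-n}$ when $R$ is a sufficiently large multiple of $nL^3$. ■

For the rest of this section, suppose that Assumption 2.2 holds. When $S=\{m\}$, (2.7) shows that $y_m<2$ is independent of $z$ and that $M_{\{m\}}=(e^{y_m}/n)H_m^{-1}$. Since $\det H_m=s_m^{-(n+1)}$,

$$F_{\{m\}}(z)=-(n+1)\log s_m(z)+\text{const}.\tag{3.11}$$

Because $F\ge F_{\{m\}}$, the function $t\alpha+p(z)$ has compact level sets for each $t>0$. Let $z(t)$ be its unique minimizer. The next lemma counts the inequalities that come close to being active anywhere on this central path.

**Lemma 3.3:** Let $U\triangleq\bigcup_{t_0\le t\le t_T}A_4(z(t))$. With thresholds chosen by (2.8), $\mathbb E|U|\le CnL^2\Lambda$.

**Proof:** We show that the weights $\tau_i$ have small total variation, and that an index in $U$ has a fair chance of acquiring substantial weight.

(a) Fix $\theta$, and let a dot denote differentiation with respect to $\log t$. From $te_n+\nabla p(z(t))=0$ we get $\nabla^2p\,\dot z=\nabla p$. Hence $\|\dot z\|_z^2\le\nu$, that is, $D^2F[\dot z,\dot z]\le Cn$. By (2.4), (3.4) and (3.6),

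$$\sum_i|\dot\tau_i|=\sum_ig_i''|\dot y_i|\le\Big(\sum_ig_i''\Big)^{1/2}\Big(\sum_ig_i''\dot y_i^2\Big)^{1/2}\le C\sqrt{qn}\,\sqrt n\le CnL.$$

Since $\sum_i\tau_i=n$ and $\log(t_T/t_0)\le C\Lambda$, integration gives

$$\sum_i\ \max_{t_0\le t\le t_T}\tau_i(z(t))\le CnL\Lambda.\tag{3.12}$$

(b) Now fix $t$, $i$ and all thresholds other than $\theta_i$. Let $y(\vartheta)$ and $\tau(\vartheta)$ be the values of $y_i$ and $\tau_i$ at $z(t)$ when $\theta_i=\vartheta\in[0,1]$. A dot now denotes $d/d\vartheta$.

The pair $(z(t),M(z(t)))$ is the unique critical point of $\Psi(z,M)+t\alpha/(\kappa L^4)$. It is nondegenerate by (3.4), so it is a $C^1$ function of $\vartheta$. At a given $\vartheta$, normalize $M=I$ and use the coordinates $(h,X)\mapsto(z+h,e^X)$. In these coordinates $\alpha$ and $\log\det M$ are affine, so stationarity says that $\sum_l\tau_l\nabla y_l$ is a constant vector.

Differentiate this identity in $\vartheta$, and take the inner product with the velocity $(h,X)$ of the critical point. Since $\dot\tau_l=g_l''y_l'$ for $l\ne i$, and $y_i'=\dot y$, we obtain

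$$-\dot\tau\,\dot y=\sum_{l\ne i}g_l''(y_l')^2+\sum_l\tau_ly_l''.\tag{3.13}$$

The right side is nonnegative. We also have $\dot\tau=g_i''(\dot y-1)$, so $\dot\tau>0$ would force $\dot y>1$ and contradict (3.13). Thus $\tau$ is nonincreasing.

By (3.2) and (3.3), the right side of (3.13) is also at least

$$\sum_l\tau_l\big((y_l')^2+y_l''\big)-\tau\dot y^2\ge(2c_0-\tau)\dot y^2,$$

for an absolute constant $c_0>0$. Hence $|\dot y|\le-\dot\tau/c_0$ wherever $\tau\le c_0$. If $\tau(\vartheta)\le c_0$, this holds on all of $[\vartheta,1]$, and so $y(1)-y(\vartheta)\le\tau(\vartheta)/c_0$. Since $y(\vartheta)<\vartheta+1/L$, we conclude in all cases that

$$y(1)\ge\vartheta+2/L\quad\Longrightarrow\quad\tau(\vartheta)\ge c_0/L.\tag{3.14}$$

On the other hand, if $y(1)<\vartheta$, then the critical point for threshold $1$ is also critical for threshold $\vartheta$. Thus

$$y(1)<\vartheta\quad\Longrightarrow\quad y(\vartheta)=y(1).\tag{3.15}$$

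(c) Condition on all labels other than $\ell_i$. Let $Y$ be the maximum of $y(1)$ over $t\in[t_0,t_T]$, and let $j\triangleq\lfloor LY\rfloor\le L$. Neither depends on $\ell_i$. By (3.15), $i\in U$ implies $\ell_i\le j+4$. By (3.14), $\ell_i\le j-2$ implies $\max_t\tau_i\ge c_0/L$.

Considering the cases $j\ge2$ and $j\le1$ in (2.8) gives

$$\Pr(\ell_i\le j+4)\le64\Pr(\ell_i\le j-2)+32/m.$$

Therefore $\Pr(i\in U)\le(64L/c_0)\,\mathbb E\max_t\tau_i+32/m$. Sum over $i$ and use (3.12). ■

Finally, we recall three standard properties of a $\nu$-self-concordant barrier [Nes.2, Sections 4.1–4.2]. Let $\lambda(t,z)$ be the norm of $te_n+\nabla p(z)$ dual to $\|\cdot\|_z$.

(P1) If $\|h\|_z\le1/4$, then $z+h\in\Omega$ and $\|h\|_{z+uh}\le1/3$ for $0\le u\le1$.

(P2) If $\lambda(t,z)\le1/4$, then the Newton iterate $z^+$ for $t\alpha+p$ satisfies $\|z^+-z\|_z\le1/4$ and $\lambda(t,z^+)\le1/9$.

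(P3) If $\lambda(t,z)\le1/9$, then $\|z(t)-z\|_z\le1/8$ and $e_n^Tz-\inf_\Omega\alpha\le2\nu/t$.

**Proof of Theorem 2.3:** The bound on $T$ follows from $\nu/t_0\le C$.

Conditionally on the past, each $\zeta^TH_i(z_k)\zeta$ in Step 2 is a combination of independent $\chi^2_1$ variables, with nonnegative coefficients summing to $\operatorname{tr}(M_kH_i(z_k))$. By Bernstein's inequality, the estimate

$$|\hat y_i-y_i(z_k,M_k)|\le1/L\tag{3.16}$$

fails with probability at most $2\exp(-cN/L^2)$. For a large enough constant in $N$, the probability of any failure during the run is at most $1/m$. Suppose that none occurs. We show by induction that

$$z_k\in\Omega,\qquad A_0(z_k)\subset S_k,\qquad\lambda(t_k,z_k)\le1/9.\tag{3.17}$$

At $z_0$ we have $H_m^{-1}=\operatorname{diag}(24I,576)$, and $s_i\ge20$ for $i<m$. For such $i$,

$$\operatorname{tr}(M_{\{m\}}H_i)\le\frac{e^2}n\Big(\frac{24}{400}+\frac{576}{400}+\frac{24}{20}\Big)<1.$$

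Lemma 2.1 (iii) gives $A_0(z_0)\subset\{m\}$, and (3.11) then gives $\lambda(t_0,z_0)=0$.

Assume (3.17) for $k$. By Lemma 2.1 (iii), $M_k=M(z_k)$, and Step 3 is the Newton step for $t_{k+1}\alpha+p$. By (3.16),

$$A_1(z_k)\subset S_{k+1}\subset A_3(z_k).\tag{3.18}$$

With $\gamma=1/(8\sqrt\nu)$, we have $\lambda(t_{k+1},z_k)\le(1+\gamma)/9+\gamma\sqrt\nu\le1/4$. Properties (P1) and (P2) give $z_{k+1}\in\Omega$ and $\lambda(t_{k+1},z_{k+1})\le1/9$. By (P1) and (2.9), each $y_i$ changes by less than $1/L$ between $z_k$ and $z_{k+1}$. Thus $A_0(z_{k+1})\subset A_1(z_k)\subset S_{k+1}$, which completes the induction.

By (P3), $\psi(x_T)<\alpha_T\le\min\psi+\delta$. This proves (i). Statement (ii) follows from (3.18) and Theorem 2.2 (ii).

By (P1), (P3) and (2.9), $A_3(z_k)\subset A_4(z(t_k))$. Hence every working set is contained in $U\cup\{m\}$. Lemma 3.3 and Markov's inequality give (iii), except with probability $1/20$. The total failure probability is at most $1/m+m^{-n}+1/20<0.1$. ■

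## 4. LOWER BOUNDS

Both factors of $n$ in Theorem 2.2 are necessary for polytopes. If a polytope has a vertex on exactly $n$ facets, then every self-concordant barrier for it has $\nu\ge n$ [Nes.1, Proposition 2.3.6]. Fewer than $n$ affine inequalities define a set that contains a line, and such a set has no self-concordant barrier with positive definite Hessian. So no subsystem of that size can reproduce the barrier locally.

The thresholds, moreover, cannot be fixed once for all data. This obstruction applies to every construction that is smooth in the data, whatever its parameter.

**Proposition 4.1:** Let $r=m-2n\ge1$. For $b\in(0,\infty)^r$, let $\Omega_b$ be defined by the $2n$ inequalities $-1<z^j<1$ and the $r$ inequalities $z^1<b_i$. Suppose that a rule assigns to each $b$ a self-concordant barrier $p_b$ for $\Omega_b$, and that $b\mapsto\nabla^2p_b(0)$ is continuously differentiable. Then there is a $b$ at which $\nabla^2p_b(0)$ has a nonzero partial derivative with respect to every $b_i$.

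**Proof:** Put $b_i=e^{-u_i}$ and $G(u)\triangleq\frac12\log\big(e_1^T\nabla^2p_b(0)e_1\big)$. The open unit ball of the local norm at $0$ lies in $\Omega_b$ [Nes.2, Section 4.1]. Hence

$$G(u)\ge\max_iu_i\ge\frac1r\sum_iu_i.$$

A continuously differentiable function that is bounded below on $\mathbb R^r$ has points with arbitrarily small gradient. Applying this to $G(u)-\frac1r\sum_iu_i$ gives a point at which $\partial G/\partial u_i>0$ for all $i$. ■

For fixed $\theta$, formula (2.5) is such a rule, by the argument of Lemma 2.1 (i). Thus the order of quantifiers in Theorem 2.2 (ii) cannot be reversed. For each system most thresholds work at all points, but no thresholds work for all systems.

## 5. CONCLUSION

For linear and convex quadratic inequalities, the ε-active idea of Higgins and Polak is compatible with a nearly optimal self-concordance parameter. With random thresholds, and with high probability, the barrier and its derivatives at every point are determined exactly by $O(n\log^3m)$ inequalities. Each remaining inequality can be dismissed by its own test. For the corresponding minimax problems, this gives about $\sqrt n$ Newton steps and about $n$ differentiated components per digit of accuracy, up to logarithmic factors.

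We have not treated general smooth components, and we report no numerical experiments. We do not know whether the logarithms can be removed. A bound free of $m$ would be a step toward treating semi-infinite systems without discretization.
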